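# Sums of Linear Ratios: Universality and the Limits of Duality

Claude

*Autonomous unpublished manuscript*

**Summary:** This paper treats the problem

$$\text{Maximise } Z=\sum_{i=1}^k\frac{c_i'x}{d_i'x}\quad\text{subject to } Ax=b,\ x\ge 0,$$

with a bounded feasible set on which the denominators are positive. Every problem of maximising a rational function with positive denominator over a polytope is rewritten exactly in this form. When $k$ is part of the input, deciding whether the maximum reaches a given value is shown to be complete for the existential theory of the reals. We then examine exact semidefinite duals whose constraints are affine in the numerators. For two ratios such a dual always exists, but it may need superpolynomial size. For five ratios there may be none of any size. Existence for three and four ratios is left open.

**Zusammenfassung:** Die Maximierung einer rationalen Funktion mit positivem Nenner über einem Polytop wird exakt auf die Maximierung einer Summe linearer Quotienten zurückgeführt. Bei variabler Anzahl der Quotienten ist das Entscheidungsproblem $\exists\mathbb R$-vollständig. Ein exaktes semidefinites Dualprogramm, dessen Nebenbedingungen affin von den Zählern abhängen, existiert für zwei Quotienten stets, für fünf im allgemeinen nicht.

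## Introduction

Swarup [19] showed that a single linear ratio, although neither convex nor concave, has a dual much like that of a linear program. A converse theorem, for a modified dual, followed in [17]. Duality was later extended to the maximum or minimum of several ratios [5]. For a *sum* of ratios no comparable theory has emerged; see the survey [15]. This paper asks how far such a theory can go.

The known obstacle is NP-hardness, proved by Matsui [14] already for two linear ratios; see also Freund and Jarre [9]. The problem is often described as NP-complete, for instance in [18]. NP-hardness does not exclude an exact convex dual of large size, nor does it show that the problem lies in NP. On the positive side, He, Liu and Tawarmalani [11] convexify ratios in one variable and ratios in 0–1 variables.

Our main result is that linearity of the numerators and denominators is no restriction once ratios may be added. Every rational objective on a polytope becomes a sum of linear ratios in more variables, with the same optimal value and corresponding optimal solutions (Theorem 1). The proof rests on an identity in which five linear ratios add up to a positive multiple of the square of a quadratic form. The same identity determines the exact complexity of the problem (Theorem 2).

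Theorems 3 to 5 concern exact semidefinite duals, defined in the next section. They use no unproved complexity hypothesis. Each negative entry below refers to suitably chosen constraints and denominators.

| Number of ratios | Exact dual |
|---|---|
| 1 | A linear program of the size of the primal [19] |
| 2 | A second-order cone program exists; superpolynomial size may be necessary |
| 3 or 4 | No second-order cone program |
| 5 or more | No semidefinite program |

In terms of the rank of the denominators the answer is complete: rank at most two guarantees a semidefinite dual, and rank three does not. The negative statements are obtained by transferring to fractional programs the theorems on convex sets in [2, 3, 12, 16].

A prime marks the transpose, and $L\succeq0$ means that $L$ is positive semidefinite.

## Sums of Ratios and their Duals

The primal problem is

$$\text{(P—P)}\qquad\text{Maximise } Z_c(x)=\sum_{i=1}^k\frac{c_i'x}{d_i'x}\quad\text{subject to } Ax=b,\ x\ge0,\tag{1}$$

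where

- (i) the feasible set $S$ is non-empty and bounded,
- (ii) $d_i'x>0$ on $S$ for all $i$.

Its optimal value is written $Z_{\rm Max}(c)$, with $c=(c_1,\dots,c_k)$. The *rank* of the denominators is the dimension of the space spanned by the functions $d_i'x$ on $S$.

We also use quotients of affine functions on an arbitrary polytope, and call these linear ratios as well. A translation, slack variables and one variable fixed at 1 restore the form (1).

Fix $A,b,d_1,\dots,d_k$. A *semidefinite dual* is a problem

$$\text{(D—P)}\qquad\text{Minimise }\zeta\quad\text{subject to } L(c,\zeta,u)\succeq0\tag{2}$$

in variables $\zeta,u$, whose infimum equals $Z_{\rm Max}(c)$ for every $c$. Here $L$ is a symmetric block diagonal matrix, affine in $(c,\zeta,u)$. Its coefficients may depend on the fixed data in any way, and the infimum need not be attained.

The list of the orders of the blocks is the *pattern* of the dual. Blocks of order one give a linear program, and blocks of order at most two give a second-order cone program.

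The dual of [19] fits this definition. Its variables are two vectors $u,v$. Where $b'v>0$, the substitution $\zeta=b'u/b'v$, $y=u-\zeta v$ turns its constraints into $A'y+\zeta d\ge c$, $b'y=0$.

## Rational Programs as Sums of Linear Ratios

**Lemma 1:**

For $y>x>z>0$ put

$$E(x,y,z)=\frac{y-z}{x-z}+\frac{y-z}{x+z}+\frac{x-z}{y-x}+\frac{x+z}{y+x}-\frac{2(y+z)}{x}.$$

Then

$$E(x,y,z)=\frac{2(y+z)\,(yz-x^2)^2}{x\,(x^2-z^2)(y^2-x^2)}.\tag{3}$$

Thus $E\ge0$, with equality exactly when $yz=x^2$.

*Proof:*

The first two ratios add up to $2x(y-z)/(x^2-z^2)$, and the next two to $2x(y-z)/(y^2-x^2)$. Together they give

$$\frac{2x(y+z)(y-z)^2}{(x^2-z^2)(y^2-x^2)}.$$

Subtract $2(y+z)/x$ and use $x^2(y-z)^2-(x^2-z^2)(y^2-x^2)=(yz-x^2)^2$. ∎

We also need a form of Hua's identity:

$$R(x,y):=\frac1x-\frac1{x+1}-\frac1{y+x}=\frac{y-x^2}{x(x+1)(y+x)}.\tag{4}$$

The numerators on the left are constant. Hence $R$ multiplied by an affine function is still a sum of linear ratios.

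A quadratic penalty such as (3) would by itself change the optimal value of a program. We cancel the first-order error with multipliers that depend on the variables, as in Fletcher's exact penalty function [8]. Identity (4) allows this to be done with linear ratios.

**Theorem 1:**

Let $X$ be a non-empty polytope and $g$ a quotient of polynomials whose denominator is positive on $X$. There exist

- a polytope $Y$ of points $(x,y)$ with $x\in X$,
- a rational map $\varphi$, defined throughout $X$, whose graph lies in $Y$,
- a sum $H$ of linear ratios with denominators positive on $Y$,

such that

$$H(x,y)\le g(x)\ \text{ on } Y,\quad\text{with equality exactly when } y=\varphi(x).\tag{5}$$

If $X$ and $g$ have rational data, so have $Y$ and $H$. If moreover $g$ is a polynomial with $N$ monomials and degree at most a fixed $D$, the construction takes polynomial time and uses $O(N)$ ratios, new variables and new constraints.

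*Proof:*

Case (i): $g$ is a polynomial.

A *chain* is a list of affine functions $a_j(x,y_1,\dots,y_{j-1})$. It defines polynomials $\bar a_j,\varphi_j$ by

$$\bar a_j(x)=a_j(x,\varphi_1(x),\dots,\varphi_{j-1}(x)),\qquad\varphi_j=\bar a_j^{\,2}.$$

We require $\bar a_j\ge2$ on $X$. Any given polynomial becomes an affine function of $x$ and $\varphi(x)$ after the chain is suitably extended. Indeed $2pq=(p+q)^2-p^2-q^2$ reduces products to squares, and $p^2=(p+B)^2-2Bp-B^2$, with $B$ a large integer, meets the requirement.

Choose a chain of length $r$ and an affine function $a_0$ with $a_0(x,\varphi(x))=g(x)$. Put $e_j=y_j-a_j^2$. The change of variables $(x,y)\mapsto(x,e)$ is triangular and has a polynomial inverse. Also $e=0$ exactly when $y=\varphi(x)$. Expanding in $e$ gives

$$a_0=g(x)+\sum_{j=1}^r\mu_j(x)e_j+\text{terms of degree at least two in } e,\tag{6}$$

with polynomials $\mu_j$.

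Extend the chain, to length $s$ say, so that there are affine functions $\lambda_j(x,y)$ with

$$\lambda_j(x,\varphi(x))=\mu_j\,\bar a_j^{\,2}(\bar a_j+1)^2\qquad(j=1,\dots,r).\tag{7}$$

From now on $y,\varphi,e$ have $s$ components. Let $B$ be an integer bounding all $\varphi_j$ on $X$, and put

$$Y=\{(x,y):\ x\in X,\quad a_j\ge2,\quad a_j+1\le y_j\le B\quad(j=1,\dots,s)\}.$$

This is a polytope containing the graph of $\varphi$. Define

$$H=a_0-\sum_{j=1}^r\lambda_jR(a_j,y_j)-t\sum_{j=1}^sE(a_j,y_j,1).\tag{8}$$

Then $H$ is a sum of linear ratios, all with denominators at least 1 on $Y$.

By (7), the polynomial $\lambda_j-\mu_ja_j(a_j+1)(y_j+a_j)$ vanishes when $e=0$. It is therefore $O(|e|)$ on the bounded set $Y$. Hence (4) gives

$$\lambda_jR(a_j,y_j)=\mu_je_j+O(|e|^2)\quad\text{on } Y.$$

Together with (6) this yields a constant $C$ such that

$$\Big|a_0-\sum_{j=1}^r\lambda_jR(a_j,y_j)-g\Big|\le C|e|^2\quad\text{on } Y.$$

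By (3) there is $\kappa>0$ with $E(a_j,y_j,1)\ge\kappa e_j^2$ on $Y$. Thus $H\le g-(t\kappa-C)|e|^2$, while $H=g$ when $e=0$. Any integer $t>C/\kappa$ gives (5).

Case (ii): $g=p/q$ with $q>0$ on $X$.

Take an integer $t>\max_X|g|$, and a new variable $w$ ranging over a rational interval that contains all values of $1/q$ on $X$. The polynomial

$$p(2w-qw^2)-t(1-qw)^2=g-(g+t)(1-qw)^2$$

is at most $g$, with equality exactly when $w=1/q$. Apply Case (i) to it.

Both constructions preserve rationality of the data.

For the last assertion, apply Case (i) once and for all to the polynomials $\pm z_1\cdots z_j$ on $[-1,1]^j$, for $j\le D$. By linear programming find $\rho\ge1$ bounding the absolute values of the coordinates on $X$. Each non-constant monomial of $g$ is a positive multiple of one of these fixed polynomials, with the $z$'s replaced by variables $x_i/\rho$. Give each monomial its own copy of the corresponding construction and add the results. ∎

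**Corollary 1:**

For (P—P) with rational data:

- (a) every compact non-empty real algebraic set defined over the rationals is the one-to-one affine image of a set of optimal solutions;
- (b) every real algebraic number is an optimal value.

*Proof:*

(a) If the set is given by $p_1=\dots=p_l=0$, apply Theorem 1 to $-\sum p_i^2$ on a box containing it.

(b) Let $p$ be the minimal polynomial of $\alpha$, and $\dot p$ its derivative. Choose a rational polynomial $q$ with $q\dot p\equiv1$ modulo $p$. Then $g=x-pq-tp^2$ has value $\alpha$ and derivative zero at $\alpha$. For a large integer $t$ its second derivative there is negative. Apply Theorem 1 on a small rational interval about $\alpha$. ∎

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. It is not known to equal NP or to be closed under complementation.

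**Theorem 2:**

Given (P—P) with rational data and any number of ratios, deciding whether $Z_{\rm Max}\ge0$ is $\exists\mathbb R$-complete. This remains true for sums of linear ratios on the box $[\tfrac12,2]^n$ in which each ratio involves at most three variables and has integer coefficients of absolute value at most 18.

*Proof:*

For membership, add variables $w_i$ and the conditions $w_i\,d_i'x=c_i'x$ and $\sum w_i\ge0$.

Abrahamsen, Adamaszek and Miltzow [1] proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi=1,\qquad\xi+\eta=\omega,\qquad\xi\eta=1$$

has a solution with all variables in $[\tfrac12,2]$. To these equations assign respectively

$$\xi+\frac1\xi-2,\qquad\frac{\xi+\eta}{\omega}+\frac{\omega}{\xi+\eta}-2,\qquad E(3,9\eta,\xi).$$

On the box we have $9\eta>3>\xi>0$, so Lemma 1 applies. Each expression is non-negative and vanishes exactly when its equation holds. Let $Z$ be minus their sum. Then $Z_{\rm Max}\ge0$ if and only if the system is solvable. ∎

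**Corollary 2:**

- (a) The problem of Theorem 2 is in NP only if $\mathrm{NP}=\exists\mathbb R$.
- (b) Suppose that for every rational (P—P) one can construct in polynomial time a problem "minimise $\zeta$ subject to polynomial equations and inequalities with rational coefficients", convex or not, whose infimum is $Z_{\rm Max}$. Then $\exists\mathbb R$ is closed under complementation.

*Proof:*

Part (a) follows from completeness. In (b), $Z_{\rm Max}<0$ holds exactly when the constructed problem has a feasible point with $\zeta<0$. So the complement of a complete problem lies in $\exists\mathbb R$. ∎

## Existence and Non-existence of Semidefinite Duals

We begin with the positive result. Its ingredients are familiar; compare [4] for two ratios and [11] for ratios in one variable.

**Theorem 3:**

If the denominators have rank at most two, (P—P) has a semidefinite dual with blocks of order at most $\lfloor k/2\rfloor+1$, and the dual minimum is attained. In particular two ratios always have a second-order cone dual.

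*Proof:*

Let $\hat x$ be optimal. Consider the non-negative combinations $x=\sum\theta_lp^l$ of the vertices $p^l$ of $S$ which satisfy $d_i'x=d_i'\hat x$ for all $i$. On this set $Z_c$ is linear in $\theta$. The set of such $\theta$ is bounded and is defined by at most two independent equations. Thus some maximiser has at most two positive $\theta_l$. As $Z_c$ is homogeneous of degree zero, its maximum on $S$ is attained on a segment joining two vertices, possibly equal.

Consequently $\zeta\ge Z_{\rm Max}(c)$ if and only if, for all vertices $p,q$,

$$\big(\zeta-Z_c(p+\tau q)\big)\prod_{i=1}^kd_i'(p+\tau q)\ge0\qquad(\tau\ge0).\tag{9}$$

The left side is a polynomial in $\tau$ of degree at most $k$, with coefficients linear in $(c,\zeta)$. By the classical theorem for the half-line, it is non-negative exactly when it equals $\sigma_0+\tau\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $k$. The Gram matrices of the $\sigma$'s are the required blocks. Each linear equation contributes two blocks of order one. ∎

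A linear dual need not exist for two ratios. For $1\le c\le4$ the maximum of $-x-c/x$ on $[1,2]$ is $-2\sqrt c$, which is not piecewise linear.

For the negative results we need two definitions. An array $\Phi(i,j)$, finite or infinite, *factors through* a pattern $\pi$ if

$$\Phi(i,j)=\operatorname{tr}(P_iQ_j)$$

with positive semidefinite block diagonal matrices $P_i,Q_j$ of that pattern. Positive scaling of rows and columns preserves this property. A convex cone is *represented* with pattern $\pi$ if it is a linear image of a linear section of the cone of such matrices.

We use four known theorems.

- **(A)** The cone of positive semidefinite matrices of order $k$ has no representation with all blocks of order less than $k$ (Averkov [2]; for $k=3$, Fawzi [6]).
- **(B)** The cone of quadratic forms in five variables that are non-negative on the non-negative orthant has no representation (Bodirsky, Kummer and Thom [3]).
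- **(C)** The cone of non-negative polynomials of degree at most six on $\mathbb R^2$ has no representation (Scheiderer [16]).
- **(D)** The correlation polytope is the convex hull of the points $(x_ix_j)_{j\le i}$ with $x\in\{0,1\}^s$. The matrix of slacks of its facet inequalities at its vertices factors only through patterns of total order at least $2^{\alpha s^{2/13}}$, where $\alpha>0$ is an absolute constant (Lee, Raghavendra and Steurer [12]).

Let $V$ be the linear space of all functions $Z_c$ on $S$. It contains the constants. Write $\pi^+$ for the pattern $\pi$ with two further blocks of order one. The next two lemmas adapt standard arguments from [10] and [7].

**Lemma 2:**

Suppose (P—P) has a semidefinite dual of pattern $\pi$. Then every finite matrix $(f_i(x_j))$, with $x_j\in S$ and $f_i\in V$ non-negative on $S$, is a limit of matrices that factor through $\pi^+$.

*Proof:*

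Let $K$ be the set of all $w=(c,\zeta,u)$ with $L(w)\succeq0$, and let $w_0$ lie in its relative interior. The kernel of $L(w_0)$ is contained in that of $L(w)$ for all $w\in K$, and hence for all $w$ in the affine hull of $K$. Restrict $w$ to this hull and each block to its range at $w_0$. The constraint is then strictly feasible.

For fixed $x\in S$ the affine function $w\mapsto\zeta-Z_c(x)$ is non-negative on $K$. Semidefinite duality gives $Q_x\succeq0$ of pattern $\pi$ and $\beta_x\ge0$ with

$$\zeta-Z_c(x)=\operatorname{tr}(L(w)Q_x)+\beta_x\qquad(w\in K).$$

Let $f=-Z_c\ge0$ on $S$, and let $\delta>0$. There is $w=(c,\zeta,u)\in K$ with $\zeta<\delta$. Then

$$f(x)+\delta=\operatorname{tr}(L(w)Q_x)+1\cdot\beta_x+(\delta-\zeta)\cdot1.$$

So $(f_i(x_j)+\delta)$ factors through $\pi^+$. Let $\delta\to0$. ∎

**Lemma 3:**

Let $\Phi$ be a bounded array. If each finite submatrix of $\Phi$ is a limit of matrices that factor through $\pi$, then $\Phi$ factors through $\pi$.

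*Proof:*

First take a factorisation of a finite matrix with entries at most 1, and consider one block, of order $r$. Restrict that block of all factors to the span of the ranges of the $Q_j$. Choose $\bar Q$ of largest determinant in the convex hull of the $Q_j$. A congruence applied to the $Q_j$, with the inverse transposed congruence applied to the $P_i$, makes $\bar Q$ the identity.

Then $\operatorname{tr}P_i=\operatorname{tr}(P_i\bar Q)\le1$. Differentiating the determinant from $\bar Q$ towards $Q_j$ gives $\operatorname{tr}Q_j\le r$. After padding with zeros, all factors thus lie in a compact set depending only on $\pi$.

Now scale $\Phi$ so that its entries are at most $\tfrac12$. By taking limits, every finite submatrix has factors in this compact set. Each equation $\Phi(i,j)=\operatorname{tr}(P_iQ_j)$ is a closed condition, so Tychonoff's theorem gives a simultaneous solution of all of them. ∎

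**Theorem 4:**

For every $s$ there is a problem (P—P) with two ratios, $O(s^2)$ variables and constraints, and integer fixed data of $O(s)$ binary digits each, for which the matrix $L$ of every semidefinite dual has order at least $2^{\alpha s^{2/13}}-2$.

*Proof:*

We use a variant of Matsui's construction [14]. Let $X$ be given by

$$0\le x_i\le1,\qquad\max(0,x_i+x_j-1)\le y_{ij}\le\min(x_i,x_j)\qquad(1\le j<i\le s).$$

On $X$ we have $y_{ij}-x_ix_j\le y_{ij}(1-x_i)\le x_i(1-x_i)$. The same argument applies with $x_i-y_{ij}$ and $1-x_j$ in place of $y_{ij}$ and $x_j$. Hence

$$|y_{ij}-x_ix_j|\le x_i(1-x_i).\tag{10}$$

Put $\sigma=\sum3^ix_i$ and $\tau=\sum9^ix_i+2\sum_{j<i}3^{i+j}y_{ij}$. Since $3^i-2\sum_{1\le j<i}3^j=3$, (10) gives

$$\tau-\sigma^2\ge3\sum_i3^ix_i(1-x_i).$$

Take the denominators $1$ and $1+\sigma$. The function

$$\psi=\frac{\tau-\sigma^2}{1+\sigma}=\frac{\tau-1}{1+\sigma}+1-\sigma$$

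belongs to $V$. It is non-negative on $X$ and vanishes exactly at the vertices of the correlation polytope.

Let $h\ge0$ be a facet inequality of that polytope, and let $\delta>0$. By compactness, $h+\delta+t\psi$ is non-negative on $X$ for large $t$. It lies in $V$ and equals $h+\delta$ at those vertices. Let $\delta\to0$. By Lemmas 2 and 3, a dual of pattern $\pi$ makes the slack matrix factor through $\pi^+$. Now apply (D). ∎

The next lemma magnifies the feasible set near one point. In the limit the ratios turn into polynomials, while the pattern of the dual stays fixed.

**Lemma 4:**

Let the feasible set be a polytope $X\subset\mathbb R^s$ of dimension $s$ containing the origin, and let $T$ be the cone it generates. Suppose that, for some $m$,

- (i) for each polynomial $q$ of degree at most $m$ there is $\tilde q\in V$ with $\tilde q-q=O(|x|^{m+1})$ on $X$;
- (ii) some $h\in V$ satisfies $\kappa_1|x|^{m+1}\le h\le\kappa_2|x|^{m+1}$ on $X$, with $\kappa_1>0$.

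If there is a semidefinite dual of pattern $\pi$, then the cone of polynomials of degree at most $m$ that are non-negative on $T$ is represented with pattern $\pi^+$. The same holds with $\mathbb R^s$ in place of $T$.

*Proof:*

We may take $q\mapsto\tilde q$ to be linear. Let $q\ge0$ on $T$, and put $q_\varepsilon(x)=\varepsilon^mq(x/\varepsilon)$. Its coefficients are bounded for $0<\varepsilon\le1$. By (i) and (ii) there are $t,C$, independent of $\varepsilon$, such that $f_\varepsilon=\widetilde{q_\varepsilon}+th\in V$ satisfies

$$0\le q_\varepsilon\le f_\varepsilon\le q_\varepsilon+C|x|^{m+1}\quad\text{on } X.$$

For $x\in T$ and small $\varepsilon$ we have $\varepsilon x\in X$, and

$$\varepsilon^{-m}f_\varepsilon(\varepsilon x)\to q(x)\qquad(\varepsilon\to0).$$

By Lemma 2, every finite submatrix of the array $(q(x))$ is therefore a limit of matrices that factor through $\pi^+$. This remains true for polynomials non-negative on $\mathbb R^s$ and points of $\mathbb R^s$, because any finite set can be translated into $T$.

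In either case, division by $\|q\|(1+|x|)^m$, for $q\ne0$, makes the array bounded. Lemma 3 gives a factorisation $q(x)=\operatorname{tr}(P_qQ_x)$. The cone in question then equals

$$\{q:\ \text{for some } P\succeq0\text{ of pattern }\pi^+,\ \ q(x)=\operatorname{tr}(PQ_x)\text{ for all } x\}.$$

These equations are linear in $(q,P)$ and determine $q$ from $P$. This is the required representation. ∎

**Theorem 5:**

Positive denominators can be chosen with the following properties.

- (a) For $k=3$ or $4$ ratios on a simplex with $k$ vertices, every semidefinite dual has a block of order at least $k$.
- (b) For any $k\ge5$ ratios on a simplex with five vertices, there is no semidefinite dual.
- (c) For 36 ratios on a triangle, with denominators of rank three, there is no semidefinite dual.

*Proof:*

(a), (b): Let $k\in\{3,4,5\}$ and $s=k-1$. Let $p^j\in\mathbb R^s$ be the vector $(3,1,\dots,1)$ with its $j$-th entry increased by 1. These $s$ vectors are linearly independent. Let $X$ be the simplex with vertices $0,p^1,\dots,p^s$, and take the denominators

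$$1,\quad1+x_1,\quad\dots,\quad1+x_s.$$

The space $V$ contains all affine functions, and also

$$x_j-\frac{x_j}{1+x_i}=\frac{x_ix_j}{1+x_i}=x_ix_j+O(|x|^3).$$

This gives (i) of Lemma 4 with $m=2$. Further, $V$ contains

$$h=\frac{x_1x_2}{1+x_2}-\frac{x_1x_2}{1+x_1}=\frac{x_1x_2(x_1-x_2)}{(1+x_1)(1+x_2)}.$$

The forms $x_1$, $x_2$ and $x_1-x_2$ are positive at every $p^j$. Each therefore lies between two positive multiples of $|x|$ on $X$, which gives (ii).

The non-negative quadratic polynomials on $\mathbb R^s$ form a cone isomorphic to that of the positive semidefinite matrices of order $k$. So (a) follows from Lemma 4 and (A).

For $k=5$, use $p^1,\dots,p^4$ as a basis and homogenise. The quadratic polynomials non-negative on $T$ become the cone of (B), which proves (b) for five ratios. For $k>5$ add any further positive denominators. Setting their numerators to zero would turn a dual of the larger problem into a dual of this one.

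(c): Take the 36 denominators $1+ix_1+jx_2$, with integers $i,j\ge0$ and $i+j\le7$. The coefficient of $x_1^px_2^q$ in the Taylor series of the reciprocal is

$$(-1)^{p+q}\binom{p+q}{p}i^pj^q.$$

The matrix $(i^pj^q)$, $p+q\le7$, is non-singular, since a polynomial of degree at most seven is determined by its values on this triangular grid. Hence members of $V$ have arbitrary Taylor polynomials of degree seven.

This gives (i) with $m=6$, and also some $h=(x_1+x_2)^7+O(|x|^8)$ in $V$. Condition (ii) holds on the triangle $x\ge0$, $x_1+x_2\le\delta$, for small $\delta>0$. Apply Lemma 4 and (C). ∎

## Numerical Examples

**1.** Consider

$$\text{Maximise } Z=\frac{2x_2}{x_1+2x_2}+\frac{2x_1}{2x_1+x_2}\quad\text{subject to } x_1+x_2=1,\ x\ge0.$$

For the two vertices, the polynomial (9) is $(2\zeta-2)(1+\tau^2)+(5\zeta-8)\tau$. The dual is

$$\text{Minimise }\zeta\quad\text{subject to }\begin{pmatrix}2\zeta-2&u\\u&2\zeta-2\end{pmatrix}\succeq0,\qquad5\zeta-8-2u\ge0.$$

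The optimal solutions are $x=(\tfrac12,\tfrac12)$ and $\zeta=\tfrac43$, $u=-\tfrac23$. Both objectives equal $\tfrac43$.

**2.** Consider, on the rectangle $2\le x\le3$, $4\le y\le9$,

$$\text{Maximise } Z=\frac{2y+2}{x}-\frac{y-1}{x-1}-\frac{y-1}{x+1}-\frac{x-1}{y-x}-\frac{x+1}{y+x}.$$

By (3), $Z_{\rm Max}=0$, and the optimal solutions form the arc $y=x^2$. With the further constraint $y=5$, the only optimal solution has $x=\sqrt5$.

**3.** In barycentric coordinates, the five-ratio problem of Theorem 5(b) has the constraints $x_1+\dots+x_5=1$, $x\ge0$. Its denominators $d_i'$ are the rows of

$$\begin{pmatrix}1&1&1&1&1\\1&5&4&4&4\\1&2&3&2&2\\1&2&2&3&2\\1&2&2&2&3\end{pmatrix}.$$

No problem of the form (2) gives its optimal value for all numerators.

## Remark

Other cones can supply exact duals for all sums of linear ratios only if they describe the support function of every compact convex semialgebraic set $K$.

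Indeed, such a $K$ is a coordinate projection of a compact algebraic set $\{p=0\}$. Apply Theorem 1 to $-p^2$ on a box, and let $z$ denote the projected coordinates. By compactness,

$$\max_{z\in K}c'z=\inf_{t\ge0}\ \max_Y\,(c'z+tH).$$

The numerators on the right are linear in $(c,t)$. So an exact conic dual with constraints affine in the numerators yields a description of the left side over the same cone, with $t\ge0$ as one more variable.

## Conclusion

Sums of linear ratios are as general as rational objectives on polytopes, and their decision problem is $\exists\mathbb R$-complete. Among duals of the form (2), polynomial size can be guaranteed only for a single ratio. Existence is guaranteed for denominators of rank at most two, and can fail for rank three or for five ratios.

One case is not settled here: whether three or four ratios always have a semidefinite dual. Theorems 4 and 5 show only that such duals would in general need superpolynomial size and blocks of order at least three or four respectively.
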